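# Coverability in hierarchies of multi-sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverability problem is studied for hierarchies of multi-sets over a fixed meta-model. A sesqui-pushout rule is matched in a single object and then propagated: backwards canonically, and forwards either canonically or under the control of relations given with the rule. The problem is shown to be decidable, for hierarchies of any shape, if no rule clones, and also if no rule merges and all propagation is canonical. This holds although, in both cases, the reachable hierarchies need not be well-quasi-ordered by embedding. Cloning combined with either merging or controlled propagation is shown to make the problem undecidable, on shapes with four and three nodes respectively. When all rules are permitted, the shapes for which the problem is decidable are exactly the forests.

## 1. Introduction

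Harmer and Oshurko [8] represent knowledge as a *hierarchy*: a directed acyclic diagram of objects and typing arrows in which all parallel paths agree. An update applies a sesqui-pushout (SqPO) rule [4] to one object. Its additions and merges then propagate forwards, to the types of the rewritten elements, and its deletions and clones propagate backwards, to their instances.

Propagation was designed to keep a hierarchy valid. We ask what it can *compute*. The question cannot be isolated for hierarchies of graphs, since the rewriting of one graph is already Turing-complete. We therefore consider hierarchies of multi-sets, the running example of [8]. A rule applied to a single multi-set is just a Petri net transition: it can check that enough elements of each sort are present, but cannot see which of them share a type. Any additional power is due to propagation.

We measure this power by the decidability of *coverability*: can a given finite set of rules lead to a hierarchy that has at least prescribed numbers of elements of each sort? This is the usual formalization of safety, and includes the question of whether a given rule can ever be applied.

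### Operations and shapes

We always allow addition and deletion, and backward propagation is always canonical. Three features are optional: cloning, merging, and *controlled* forward propagation, by which a rule can give a new element the same type as a matched one. Over arbitrary shapes, we prove that coverability is undecidable exactly when cloning is permitted together with at least one of the other two features. When all three are permitted, we prove that it is decidable exactly for forest shapes.

The two decidable cases with no restriction on the shape are the main contribution. A hierarchy of shape $\mathsf a\leftarrow\mathsf e\to\mathsf b$ is a bipartite multi-graph, and in either case the rules can generate cycles of every even length. These form an infinite antichain for embedding, so the standard decidability argument fails. Without cloning, we show that a hierarchy simulates each of its subquotients, and that the subquotient relation is a well-quasi-order. Without merging or control, we show that every run can be replaced by one that passes only through *compressed* hierarchies, which generalize Ferrers diagrams.

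Undecidability comes from a side-effect of cloning. Two elements have the same type precisely when cloning a single type can duplicate them both, and a rule can detect this duplication by counting.

### Related work

The sequel [9] to [8] concerns the reversibility and composition of rewrites. We know of no earlier study of coverability for rewriting with propagation.

Our algorithm is a variant of the backward search for well-structured transition systems [1]. Applications of that method to graph transformation [3, 6, 12] obtain well-quasi-orders by restricting the graphs, typically to bounded path length, or by using the minor order in the presence of rules that contract edges. We impose neither condition, and rely instead on the fact that a rule sees only one object.

For forests, we use the known ordering of nested multi-sets that underlies nested Petri nets [13] and nested counter systems [2, 5]; that part of our result is routine. Decker and Thoma [5] found the same boundary between forests and other shapes for Freeze LTL with ordered attributes, and Petri nets whose tokens carry tuples of names are Turing-complete [15]. Both formalisms have equality tests as a primitive, whereas our rules have none.

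We borrow two combinatorial ideas. The alternative between many disjoint edges and a small cover was used by Huczynska and Ruškuc [11] to study homomorphic images of digraphs; in section 3 we iterate it over arbitrary arities and sorts. Section 4 adapts the shifting technique of Erdős, Ko and Rado [7], which we show to be a simulation for cloning and deletion.

## 2. Preliminaries

In this section, we describe the constructions of [8] concretely for multi-sets, state the main theorem and give a criterion for decidability.

### 2.1. Hierarchies

A *shape* is a finite poset $P$, where $i\le j$ means that there is a path of typing arrows from the node $i$ to the node $j$. It is a *forest* if no node lies below two incomparable nodes.

We fix a *meta-model*, a functor $M$ from $P$ to finite sets, whose elements we call *sorts*. A *hierarchy* is a functor $H:P\to\mathbf{Set}$ with a natural transformation to $M$, so that each $H(i)$ is a multi-set over $M(i)$. In the terms of [8], $M$ is an upper layer that is never rewritten. Arrows between hierarchies are sort-preserving natural transformations, and *embeddings* are injective arrows. Hierarchies are finite unless stated otherwise, and are considered up to isomorphism.

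We treat $H$ as the disjoint union of the sets $H(i)$. For $x\in H(i)$ we write $|x|=i$ and, for $j\ge i$, we write $x_j$ for the image of $x$ in $H(j)$. We call $x_j$ a *type* of $x$, and $x$ an *instance* of $x_j$; this includes the case $x_i=x$. A *sub-hierarchy* is a subset closed under types. The multi-set of the sorts of the elements of $H$ is written $\#H$.

For a set $X$ over $M(s)$, the *free* hierarchy $F(X)$ has a copy of $X$ at each $j\ge s$ and is empty elsewhere. Arrows $F(X)\to H$ correspond to sort-preserving functions $X\to H(s)$.

### 2.2. Rewriting and propagation

**Definition.** A *rule* at the node $s$ is a span $L\xleftarrow{r^-}K\xrightarrow{r^+}R$ of finite sets over $M(s)$, together with a relation $Z_j\subseteq K\times R$ for each $j>s$. We require that $Z_i\subseteq Z_j$ when $i\le j$, and that the sorts of elements related by $Z_j$ have the same image in $M(j)$. The rule is *clone-free* if $r^-$ is injective, *merge-free* if $r^+$ is injective, and *canonical* if every $Z_j$ is empty. A *match* in $H$ is a sort-preserving injection $m:L\to H(s)$.

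A match determines a *weight* $w:H(s)\to\mathbb N$: the weight of $m(l)$ is the number of preimages of $l$ under $r^-$, and unmatched elements have weight $1$. The restrictive phase, with canonical backward propagation, produces $H^-=H[w]$, where
$$H[w]=\{(x,c): |x|\le s,\ 0\le c<w(x_s)\}\ \cup\ \{x:|x|\not\le s\}.$$
The type of $(x,c)$ at $j$ is $(x_j,c)$ if $j\le s$, and $x_j$ otherwise. At $s$ this is the final pullback complement, and below $s$ it is the pullback used in [8, §4.2]. It comes with an injection $m^-:K\to H^-(s)$.

The expansive phase produces $H^+$, which differs from $H^-$ only at nodes $j\ge s$. Putting $Z_s=\emptyset$, the set $H^+(j)$ is the quotient of $H^-(j)+R$ that identifies $m^-(k)_j$ with $r^+(k)$ and with every $r$ such that $(k,r)\in Z_j$. We say that the rule *rewrites* $H$ to $H^+$.

This is the forward propagation of [8, §5.1] for the factorizations $K\to K+Z_j\to R$, where both $k$ and $(k,r)$ are typed by $m^-(k)_j$. The inclusions $Z_i\subseteq Z_j$ make these factorizations composable. Equivalently, $H^+$ is the pushout of
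$$H^-\longleftarrow F(K)\longrightarrow \hat R, \tag{1}$$
where $\hat R$, the result of the expansive phase on $F(K)$, depends only on the rule.

We do not let a rule prescribe a backward factorization. A strict deletion in the sense of [8, §4.1] applies only to a type that has no instances, and would thus provide a zero test directly.

### 2.3. Coverability

**Definition.** A *system* consists of a shape, a meta-model, a finite set $Q$ of states and a finite set of transitions $(q,\rho,q')$, where $\rho$ is a rule. Such a transition leads from the configuration $(q,H)$ to $(q',H')$ whenever $\rho$ rewrites $H$ to $H'$. Given a system, a configuration $(q_0,H_0)$, a state $q_f$ and a finite multi-set $\mu$ of sorts, *coverability* asks whether some $(q_f,H)$ with $\#H\ge\mu$ is reachable from $(q_0,H_0)$.

A system is clone-free, merge-free or canonical if all its rules are.

**Theorem.** *Coverability is decidable, with the shape as part of the input, for*

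- *(a) clone-free systems;*
- *(b) merge-free canonical systems;*
- *(c) systems whose shape is a forest.*

*It is undecidable, even with only one state, for*

- *(d) merge-free systems on any fixed shape that is not a forest;*
- *(e) canonical systems on any fixed shape in which some non-minimal node lies below two incomparable nodes.*

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has terms $x_n\le x_{n'}$ with $n<n'$. We use Dickson's lemma, that $\mathbb N^k$ is a wqo, and the following form of Higman's lemma [10]: the finite multi-sets over a wqo form a wqo, where one is below another if some injection sends each of its members to a larger or equal one.

### 2.4. A criterion for decidability

Fix an input to the problem. A *simulation* is a relation $\mathcal R$ on hierarchies such that, whenever $H\mathrel{\mathcal R}N$, we have $\#H\le\#N$, and any rule of the system that rewrites $H$ to $H'$ also rewrites $N$ to some $N'$ with $H'\mathrel{\mathcal R}N'$. The union $\preceq$ of all simulations is a simulation and a quasi-order. We will not need to decide it.

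Let $U_n$ be the set of configurations from which the target can be covered in at most $n$ steps. Membership of $U_n$ is decidable. If $(q,H)\in U_n$ and $H\preceq N$, then $(q,N)\in U_n$. Let $\ell$ bound the sizes of the left-hand sides of the rules.

**Proposition 1.** *Embedding is a simulation. If $(q,H)\in U_n$, then $(q,D)\in U_n$ for some sub-hierarchy $D$ of $H$ generated by at most $|\mu|+n\ell$ elements.*

*Proof.* A match in a sub-hierarchy $D\subseteq H$ is also a match in $H$, and $D^-\subseteq H^-$. By (1) and pasting, $D^+\to H^+$ is a pushout of this inclusion, and so is injective. This proves the first claim.

The second is clear if $(q,H)\in U_0$. Otherwise, let a match $m$ lead from $(q,H)$ to $(q',H^+)\in U_{n-1}$, and obtain $D'\subseteq H^+$ by induction. Each generator of $D'$ comes from $\hat R$ or from a copy in $H^-$ of an element of $H$. In the latter case, choose such an element of $H$. Let $D$ be generated by the chosen elements and $m(L)$. Then $D'\subseteq D^+$, so $(q,D)\in U_n$. ∎

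**Proposition 2.** *Coverability is decidable for any family of inputs each of which admits a class $\mathcal C$ of hierarchies, containing $H_0$, such that:*

- *(C1) $\preceq$ is a wqo on $\mathcal C$;*
- *(C2) if a rule of the system rewrites $H\in\mathcal C$ to $H'$, it also rewrites $H$ to some $H''\in\mathcal C$ with $H'\preceq H''$;*
- *(C3) from the input and $k$, one can compute a finite $\mathcal C_k\subseteq\mathcal C$ such that, whenever $D$ is a sub-hierarchy of $H\in\mathcal C$ with at most $k$ elements, some $H'$ with $D\subseteq H'\subseteq H$ belongs to $\mathcal C_k$.*

*Proof.* Let $V_n=U_n\cap(Q\times\mathcal C)$. Suppose that $V_{n+1}=V_n$. A configuration in $V_{n+2}\setminus U_0$ has a successor in $U_{n+1}$ and hence, by (C2), one in $V_{n+1}=V_n$. Thus $V_{n+2}=V_{n+1}$, and the sequence is constant from $n$ onwards. The input is then positive if and only if $(q_0,H_0)\in U_n$.

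Such an $n$ exists. Otherwise, choose $(p_n,N_n)\in V_{n+1}\setminus V_n$ for every $n$. By (C1), there are $n<n'$ with $p_n=p_{n'}$ and $N_n\preceq N_{n'}$. This puts $(p_{n'},N_{n'})$ in $V_{n+1}\subseteq V_{n'}$, a contradiction.

To test whether $V_{n+1}=V_n$, it suffices to compare them on $Q\times\mathcal C_k$ for $k=|P|\,(|\mu|+(n+1)\ell)$. Indeed, given $(q,H)\in V_{n+1}\setminus V_n$, take $D$ from Proposition 1 and then $H'$ from (C3). We have $(q,H')\in U_{n+1}$ because $D\subseteq H'$, and $(q,H')\notin U_n$ because $H'\subseteq H$. ∎

When $\mathcal C$ is the class of all hierarchies, (C2) and (C3) hold trivially.

This already gives part (c). If $P$ is a forest, each element has at most one immediate type, so a hierarchy is a multi-set of rooted trees of height at most $|P|$, labelled by sorts. By Higman's lemma and induction on the height, embedding is a wqo, and (C1) follows from Proposition 1.

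## 3. Propagation without cloning

In this section, the shape is arbitrary and the system is clone-free.

### 3.1. Subquotients

**Definition.** We write $H\sqsubseteq N$, and call $H$ a *subquotient* of $N$, if there is a surjective arrow $\varphi:D\to H$ from a sub-hierarchy $D$ of $N$.

**Proposition 3.** *For a clone-free system, $\sqsubseteq$ is a simulation.*

*Proof.* Let $\varphi:D\to H$ witness $H\sqsubseteq N$. Clearly $\#H\le\#N$. Given a match $m$ in $H$, choose $\tilde m:L\to D(s)$ with $\varphi\circ\tilde m=m$. It is injective because $m$ is, so it is a match in $N$.

As the rule is clone-free, $H^-$ and $N^-$ are obtained by removing all instances of the deleted elements. Put $B=\varphi^{-1}(H^-)$. Since $\varphi$ sends instances of $\tilde m(l)$ to instances of $m(l)$, we have $B\subseteq N^-$. Moreover, $B$ contains $\tilde m(r^-(K))$ and maps onto $H^-$.

We thus have an injection $B\to N^-$ and a surjection $B\to H^-$, both commuting with the arrows from $F(K)$. Push them out along $F(K)\to\hat R$. Pushouts of sets preserve injections and surjections, so $H^+\sqsubseteq N^+$. ∎

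### 3.2. The well-quasi-order

We prove that $\sqsubseteq$ is a wqo through a more flexible statement, suited to induction.

**Definition.** A *signature* is a finite set of colours, each with a finite set of *columns*; different colours may share columns. A *table* is a finite set of rows, where a row $x$ has a colour and an entry $x_j\in\mathbb N$ in each column $j$ of that colour. We write $T\le T'$ if there is a colour-preserving function $f:T\to T'$ such that
$$f(x)_j=f(y)_j\ \Longrightarrow\ x_j=y_j \tag{2}$$
for all rows $x,y$ and every column $j$ common to both.

**Proposition 4.** *The tables over any signature form a wqo.*

*Proof.* Let $d$ be the largest number of columns of a colour. We use lexicographic induction on $d$ and the number of colours that have $d$ columns. If $d=0$, then $T\le T'$ whenever the same colours occur in both, and the result is clear.

Let $d>0$, fix a colour $\gamma$ with $d$ columns and consider a sequence of tables $T_n$. Say that two rows *meet* if they agree in some common column. In each $T_n$, choose a maximal set $I_n$ of rows of colour $\gamma$ no two of which meet.

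*Suppose that the sizes of the $I_n$ are unbounded.* Pass to a subsequence in which $|I_{n'}|\ge(d+1)|T_n|$ for all $n<n'$. The induction hypothesis, for the signature without $\gamma$, gives $n<n'$ and a function $f$ satisfying (2) on the rows of the other colours. Each row in the image of $f$ meets at most $d$ rows of $I_{n'}$, one per column. Hence at least $|T_n|$ rows of $I_{n'}$ meet no row of that image. Send the rows of $T_n$ of colour $\gamma$ injectively to these. This creates no new agreement between the images of distinct rows, so $T_n\le T_{n'}$.

*Suppose that $|I_n|\le k$ for all $n$.* Permuting the values in a column does not affect (2), so we may assume that all entries of the rows of $I_n$ are less than $k$. By maximality, every row of colour $\gamma$ then has an entry less than $k$.

Recolour each row $x$ of colour $\delta$ by $(\delta,\pi)$, where $\pi$ is the restriction of $x$ to the columns in which its entry is less than $k$, and remove those columns from $x$. There are finitely many new colours, and we may omit $(\gamma,\emptyset)$, which does not occur. The new signature therefore has one fewer colour with $d$ columns, and induction gives $n<n'$ and a function $f$.

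This $f$ also satisfies (2) for the original tables. If $f(x)_j=f(y)_j<k$, the common value is recorded in the new colours, so $x_j=y_j$. If $f(x)_j=f(y)_j\ge k$, the column $j$ remains in both rows, and (2) for the new tables applies. ∎

Now regard a hierarchy as a table. Its rows are its elements, coloured by their sorts, and the row $x$ has (a number naming) $x_j$ in each column $j\ge|x|$. Suppose that $f$ witnesses $H\le N$, and let $D\subseteq N$ be generated by its image. By (2), the assignment $\varphi(f(x)_j)=x_j$ is well defined on $D$. It preserves sorts and types and is surjective, so $H\sqsubseteq N$.

Propositions 3 and 4 therefore give (C1) for the class of all hierarchies, and part (a) follows from Proposition 2.

### 3.3. Example

Take the shape $\mathsf a\leftarrow\mathsf e\to\mathsf b$ with one sort at each node. An even cycle is a quotient of a path of the same length, so it is a subquotient of every longer even cycle. The antichain of the introduction thus becomes a chain.

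Proposition 3 fails in the presence of cloning. A star with two edges is a quotient of two disjoint edges. Cloning the centre of the star gives four edges, whereas cloning a vertex of the disjoint edges gives only three.

## 4. Propagation without merging

In this section, the shape is arbitrary and the system is merge-free and canonical. A rule $\rho$ at $s$ then rewrites $H$ to $H[w]+A$, where $A=F(R\setminus r^+(K))$. Whether a weight $w$ arises from a match of $\rho$ depends only on the number of elements of each sort that have each weight. We describe a weight by its *layers* $W_c=\{x\in H(s):w(x)>c\}$, for $c\ge0$.

### 4.1. Shifting

**Definition.** A *mirror* is a possibly infinite hierarchy $\Omega$ with an automorphism $\tau$, where $\tau^2=\mathrm{id}$, and a set $\Omega^-$ of *negative* elements. This set must consist of exactly one element from each two-element orbit of $\tau$, and must be closed under instances. The *shift* of a finite subset $X\subseteq\Omega$ is
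$$SX=(X\cap\tau X)\ \cup\ \big((X\cup\tau X)\setminus\Omega^-\big).$$

In words, each negative $x\in X$ is replaced by $\tau x$, unless $\tau x$ is already present. The shift acts separately on each orbit, is monotone for inclusion and preserves the number of elements of each sort. It also sends sub-hierarchies to sub-hierarchies, because $\Omega\setminus\Omega^-$ is closed under types.

If $w$ is a weight on a finite sub-hierarchy $X$, let $Sw$ be the weight on $SX$ whose layers are the sets $SW_c$. It has as many elements of each sort and weight as $w$. So if $w$ arises from a match of $\rho$, then so does $Sw$.

**Proposition 5.** *Let $X$ be a finite sub-hierarchy of a mirror. Then $X\preceq SX$. Moreover, if a rule of the system rewrites $X$ to $X[w]+A$, then*
$$X[w]+A\ \preceq\ (SX)[Sw]+A .$$

*Proof.* Let $k\ge1$ bound $w$, and let $\Omega[k]$ be given by the constant weight $k$ at $s$. We make $\Omega[k]+A$ a mirror by putting $\tau(x,c)=(\tau x,c)$, calling $(x,c)$ negative when $x$ is, and letting $\tau$ fix $A$. The other elements keep their structure from $\Omega$. We claim that, in this mirror,
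$$S\big(X[w]+A\big)\ \subseteq\ (SX)[Sw]+A. \tag{3}$$

The two sides agree on $A$ and at all nodes $j\not\le s$. For the remaining elements, fix $c$ and put
$$X_c=\{x\in X:|x|\le s,\ w(x_s)>c\}\ \cup\ \{x\in X:|x|\not\le s\}.$$
This is a sub-hierarchy of $X$ with $X_c(s)=W_c$. If $(x,c)$ belongs to the left-hand side of (3), then $x\in SX_c\subseteq SX$. As $SX_c$ is a sub-hierarchy, we also have $x_s\in(SX_c)(s)=SW_c$. This says that $(Sw)(x_s)>c$, which proves (3).

Now relate $X$ to $N$ whenever $X$ is a finite sub-hierarchy of some mirror and $SX$ embeds in $N$. Then $\#X\le\#N$. A rewrite of $X$ to $X[w]+A$ is answered by the rewrite of $SX$ to $(SX)[Sw]+A$, which extends to $N$ by Proposition 1. By (3), the results are again related. The relation is therefore a simulation, and it contains both pairs in the statement. ∎

### 4.2. Compressed hierarchies

For a hierarchy $O$, let $\tilde O$ be the set of pairs $(o,\alpha)$, where $o\in O$ and $\alpha$ assigns a natural number to each type of $o$, including $o$ itself. This is a possibly infinite hierarchy: $(o,\alpha)$ has the sort of $o$, and its type at $j$ is $o_j$ paired with the restriction of $\alpha$ to the types of $o_j$.

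**Definition.** A subset of $\tilde O$ is *compressed* if, whenever it contains $(o,\alpha)$, it contains $(o,\alpha')$ for all $\alpha'\le\alpha$ in the pointwise order.

For each $p\in O$ and $i\in\mathbb N$, we obtain a mirror on $\tilde O$ by exchanging the values $i$ and $i+1$ of $\alpha(p)$, where this is defined, and calling an element negative if $\alpha(p)=i+1$. A finite set is compressed if and only if all the corresponding shifts fix it.

**Proposition 6.** *Let $H$ be a finite compressed sub-hierarchy of $\tilde O$ and let $w$ be a weight at $s$ whose layers are compressed. Then $H[w]$ is isomorphic to a compressed sub-hierarchy of $\tilde O$.*

*Proof.* We renumber the copies consecutively. Extend $w$ by $0$ to all of $\tilde O(s)$; it is then non-increasing in every coordinate.

Consider $(o,\alpha)\in\tilde O$ with $|o|\le s$. Put $p=o_s$, and let $\beta$ be the restriction of $\alpha$ to the types of $p$ other than $p$. Write $w(i,\beta)$ for the weight of the element over $p$ that has the value $i$ at $p$ and the values $\beta$ elsewhere. Let $i$ be least such that
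$$\alpha(p)<w(0,\beta)+\dots+w(i,\beta). \tag{4}$$
If such an $i$ exists, put $c=\alpha(p)-\sum_{h<i}w(h,\beta)$, so that $0\le c<w(i,\beta)$, and define
$$\theta(o,\alpha)=\big((o,\alpha[p\mapsto i]),\,c\big).$$
At nodes $j\not\le s$, let $\theta$ be the identity. Put $H^*=\theta^{-1}(H[w])$.

The value $\alpha(p)$ can be recovered from $i$, $c$ and $\beta$, and every $c<w(i,\beta)$ occurs. So $\theta$ is a bijection from $H^*$ to $H[w]$. It commutes with taking types: at a node $j\le s$ the data $p$, $\beta$ and $\alpha(p)$ are unchanged, and at any other node the coordinate $p$ is forgotten. Hence $H^*$ is a sub-hierarchy isomorphic to $H[w]$.

At nodes $j\not\le s$, it agrees with $H$ and so is compressed. Let $(o,\alpha)\in H^*$ with $|o|\le s$, and let $\alpha'\le\alpha$. Passing from $\alpha$ to $\alpha'$ cannot increase the left-hand side of (4) or decrease its right-hand side. The corresponding $i'$ therefore exists and satisfies $i'\le i$. Since $H$ is compressed, it contains $(o,\alpha'[p\mapsto i'])$, and so $(o,\alpha')\in H^*$. ∎

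### 4.3. Decidability

Let $O_0$ be the disjoint union of $H_0$ and, for each sort, the free hierarchy on one element of that sort. Let $\mathcal C$ consist of the finite compressed sub-hierarchies of $\tilde O$, where $O$ ranges over the finite disjoint unions of copies of $O_0$. This class is closed under disjoint union. Taking all coordinates to be $0$ shows that it contains $H_0$ and every finite free hierarchy.

**Proposition 7.** *The class $\mathcal C$ satisfies (C1), (C2) and (C3).*

*Proof.* (C1) Order $\tilde O_0$ by comparing elements over the same $o$ pointwise. This is a finite disjoint union of orders $\mathbb N^k$, and hence a wqo. If every element of one compressed set is below an element of another, the first is contained in the second. By Higman's lemma, the finite compressed sub-hierarchies of $\tilde O_0$ therefore form a wqo under inclusion. A member of $\mathcal C$ is a finite multi-set of these, so a second application shows that embedding is a wqo on $\mathcal C$.

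(C2) Let $\rho$ rewrite a compressed $H\subseteq\tilde O$ to $H[w]+A$. If some layer of $w$ is not compressed, choose a shift $S$ from section 4.2 that moves it. Since $SH=H$, the weight $Sw$ arises from another match of $\rho$ in $H$, and Proposition 5 gives $H[w]+A\preceq H[Sw]+A$.

This strictly decreases the sum of all coordinates of all elements of all layers. After finitely many repetitions, we reach a weight $w^*$ with compressed layers. Then $\rho$ rewrites $H$ to $H[w^*]+A\succeq H[w]+A$, which belongs to $\mathcal C$ by Proposition 6.

(C3) Let $D\subseteq H\subseteq\tilde O$, where $H$ is compressed and $D$ has at most $k$ elements. For $p\in O$, let $J_p$ be the set of values $\alpha(p)$ that occur in $D$. Let $H'$ consist of those $(o,\alpha)\in H$ such that $\alpha(p)\in J_p$ for every type $p$ of $o$. This is a sub-hierarchy that contains $D$ and lies over at most $k$ copies of $O_0$. Renumbering each $J_p$ in increasing order as $0,1,\dots$ makes it compressed, with all coordinates less than $k$. We take $\mathcal C_k$ to be the finite set of compressed sub-hierarchies that obey these two bounds. ∎

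Part (b) now follows from Proposition 2.

### 4.4. Example

Take the shape and sorts of section 3.3, and let $O$ be a single edge. A compressed sub-hierarchy of $\tilde O$ is a bipartite multi-graph whose matrix of multiplicities is non-increasing along rows and columns.

By cloning vertices we can reach $K_{3,3}$, and by deleting three edges we can then reach a cycle of length six. Shifting the first two rows, and then the last two, gives
$$\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}\ \preceq\ \begin{pmatrix}1&1&1\\0&0&1\\1&1&0\end{pmatrix}\ \preceq\ \begin{pmatrix}1&1&1\\1&1&1\\0&0&0\end{pmatrix}.$$
The last graph is reachable by the same rules. It does not contain the cycle, but merge-free canonical rules can cover from it everything that they can cover from the cycle.

## 5. Rewriting general hierarchies

In this section, we prove parts (d) and (e) by simulating a machine with two counters, initially zero, which can be incremented, tested for zero and, when positive, decremented. The halting problem for such machines is undecidable [14]. We first work on the smallest relevant shapes and use states freely. Each counter has its own sorts, so it suffices to describe one.

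### 5.1. Representing a counter

The shape contains $\mathsf a\leftarrow\mathsf e\to\mathsf b$, and we call $\mathsf a$ and $\mathsf b$ the two *sides*. There is a sort of *vertices* on each side, and there are three sorts $\varepsilon_0,\varepsilon_1,\varepsilon_2$ of *edges* between them. A *cursor*, implemented below, designates one vertex on each side.

Let $X(n)$ be $\mathsf a$ for even $n$ and $\mathsf b$ for odd $n$. Let $\kappa(n)$ be $0$ for $n=0$, $1$ for odd $n$, and $2$ otherwise.

**Definition.** A graph with a cursor *represents* $n$ if its vertices can be assigned levels in $\mathbb N$ so that:

1. every vertex of level $k$ is on side $X(k)$;
2. every edge joins levels $k$ and $k+1$, for some $k$, and has sort $\varepsilon_{\kappa(k)}$;
3. every vertex of level $k+1$ is joined to a vertex of level $k$;
4. the cursor designates vertices of levels $n$ and $n+1$.

A single edge of sort $\varepsilon_0$, with the cursor on its ends, represents $0$. The conditions are unaffected by duplicating edges, or by cloning a vertex and giving both copies its level, whichever copy the cursor then designates.

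We need two procedures, each a fixed sequence of rules passing through new states:

- $\mathit{extend}(\varepsilon,X)$ adds an edge of sort $\varepsilon$ from the designated vertex on side $X$ to a new vertex, and moves the cursor to its ends.
- $\mathit{move}(\varepsilon,X)$ moves the cursor to the ends of some edge of sort $\varepsilon$ incident to the designated vertex on side $X$.

An execution may block. We require that every completed execution has the stated effect, up to the duplications and clonings just mentioned, and that some execution completes whenever the stated effect is possible.

These procedures suffice. We store $\kappa(n)$ in the state, which provides the zero test. To increment, we call $\mathit{extend}(\varepsilon_{\kappa(n+1)},X(n+1))$, whose arguments are determined by $\kappa(n)$. The new vertex receives level $n+2$.

To decrement $n>0$, we guess $k\ne\kappa(n)$, call $\mathit{move}(\varepsilon_k,X(n))$ and store $k$. By condition 2, an edge of this sort at a vertex of level $n$ must lead to level $n-1$, and then $k=\kappa(n-1)$. By condition 3, the correct guess can be completed. Thus every run either blocks or follows the machine, and some run follows it.

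In both implementations, the cursor consists of elements called *marks*. There are two families of sorts of marks, $p$ and $p'$. A procedure starts with marks only in $p$ and ends with marks only in $p'$, and the state then exchanges the roles of the two families.

### 5.2. Cloning and controlled propagation

We first use only the shape $\mathsf a\leftarrow\mathsf e\to\mathsf b$. The cursor consists of two marks at $\mathsf e$, of sorts $p_{\mathsf a}$ and $p_{\mathsf b}$. The type of $p_X$ on side $X$ is the designated vertex. Its type on the other side has a dummy sort that no rule matches. The sorts $p'_X$ are treated likewise. Let $Y$ be the side opposite to $X$.

The procedure $\mathit{extend}(\varepsilon,X)$ is as follows.

1. Add a mark $p'_Y$ canonically. This creates a new vertex on side $Y$.
2. Match $p_X$ and $p'_Y$, and add an edge $e$ of sort $\varepsilon$ and a mark $p'_X$, with $Z_X=\{(p_X,e),(p_X,p'_X)\}$ and $Z_Y=\{(p'_Y,e)\}$.
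3. Delete $p_X$ and $p_Y$.

Every match is unique, and the effect is as required. The procedure $\mathit{move}(\varepsilon,X)$ is as follows.

1. Match an edge $e$ of sort $\varepsilon$, and add marks $p'_X$ and $p'_Y$, with $Z_X=\{(e,p'_X)\}$ and $Z_Y=\{(e,p'_Y)\}$.
2. Clone a vertex on side $X$ into two copies.
3. Match two marks $p_X$, one $p_Y$ and two $p'_X$, and delete all of them except one $p'_X$.

Before step 2, there is exactly one mark of each of the four sorts. Step 3 is therefore possible if and only if the cloned vertex was the type of both $p_X$ and $p'_X$. Such a vertex exists exactly when $e$ is incident to the designated vertex on side $X$. The marks $p_Y$ and $p'_Y$ are not duplicated, since their types on side $X$ are dummies. So one $p'_X$ and one $p'_Y$ remain, on the ends of a copy of $e$.

All these rules are merge-free.

### 5.3. Cloning and merging

We now add a node $\mathsf c$ below $\mathsf e$ and use only canonical rules. The cursor is a single mark at $\mathsf c$. Its type at $\mathsf e$ is an edge, whose ends are the designated vertices. Each family has one sort of mark for each sort of edge; the state knows which is in use, so we write just $p$ and $p'$.

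Let *finish* be the rule at $\mathsf c$ that matches two marks $p$ and two marks $p'$, and deletes all of them except one $p'$. The procedure $\mathit{extend}(\varepsilon,X)$ is as follows.

1. Add a mark $p'$ for the sort $\varepsilon$. This creates a new edge with two new ends.
2. Match two vertices on side $X$, clone each into two copies and merge all four.
3. Apply *finish*.

After step 1, the two marks have distinct types on side $X$. Step 3 is possible if and only if both marks were duplicated, that is, if and only if these types were the two matched vertices. In that case, step 2 identifies them and duplicates their incident edges. The surviving mark lies on a copy of the new edge, as required.

The procedure $\mathit{move}(\varepsilon,X)$ is as follows.

1. Add a mark $p'$ for the sort $\varepsilon$.
2. Match two edges of sort $\varepsilon$, clone the first into two copies and merge all three.
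3. Match two marks $p'$ and delete one.
4. Clone a vertex on side $X$ into two copies.
5. Apply *finish*.

Step 3 is possible if and only if the first matched edge was the new one. The second is then an arbitrary old edge $e$ of sort $\varepsilon$, and $p$ is not duplicated. The merge identifies the new edge with $e$ and, by forward propagation, its ends with those of $e$. After step 3 we therefore have the original graph and mark $p$, together with one mark $p'$ on $e$. As in section 5.2, steps 4 and 5 can be completed exactly when the two marks have the same type on side $X$, and they leave the cursor on a copy of $e$.

### 5.4. Removing states and enlarging the shape

Both shapes above have a least node $\bot$. We enlarge $M$ by disjoint copies of the functor that has one element at every node: one copy named $q$ for each state $q$, and two named $t_1$ and $t_2$ for each transition $t$. We replace $t=(q,\rho,q')$, where $\rho$ is at $s$, by three rules:

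1. at $\bot$, delete a $q$ and add a $t_1$ and a $t_2$;
2. at $s$, apply $\rho$ and, in the same rule, delete a $t_1$ and clone a $t_2$ into two copies;
3. at $\bot$, delete two $t_2$ and add a $q'$.

Between simulated transitions, there is exactly one state element at $\bot$ and, for every $t$, there is no $t_2$ at $\bot$ and no $t_1$ at the node of $t$. After the first rule for $t$, only the second rule for $t$ can apply, and only once. If it clones the type of the new $t_2$, the third rule becomes applicable and restores the invariant. If it clones a $t_2$ left over from an earlier transition, no rule is applicable afterwards.

We add an element $q_0$ at $\bot$, with its types, to $H_0$, and ask to cover an element $q_f$ at $\bot$. This gives an equivalent input with one state, which is merge-free or canonical if the original was.

Finally, a shape $P$ as in (d) or (e) contains the corresponding small shape $P'$ as an induced sub-poset. Extend $M$ and $H_0$ to $P$ by left Kan extension, that is, by taking at $j$ the colimit over the nodes $i\le j$ of $P'$. This leaves them unchanged on $P'$. For a rule at $s$, let $Z_j$ be the union of the $Z_i$ with $i\in P'$ and $s<i\le j$; merge-free and canonical rules remain so.

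By the formulas of section 2.2, rewriting at a node of $P'$ commutes with restriction to $P'$. Matches and the target depend only on that restriction, so the answer is unchanged. This proves parts (d) and (e), and completes the proof of the Theorem. ∎

## 6. Use cases

### 6.1. Data and schemas

The two principal shapes of [8] are a data object typed by a schema, and the nuggets of KAMI typed by one action graph. Both are forests, so their multi-set versions have decidable coverability for all our rules. However, the data–schema skeleton of [8] also allows one data object to have two schemas. If both schemas can be updated, part (d) applies. Decidability is recovered, for any number of data objects and schemas, by giving up cloning, or by giving up merging and controlled propagation.

### 6.2. Multi-set rewriting

Even for a single arrow, canonical propagation goes beyond Petri nets. Represent a counter of value $n$, in its own sorts, by one type with $n+1$ instances. To decrement it, match two instances and delete one. To reset it, delete the type and then add an instance. To increment it, either clone an instance, or add an instance and then merge the two types.

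Each of the classes (a), (b) and (c) therefore simulates Petri nets with reset arcs. Coverability for these nets is Ackermann-hard [16], so none of the three classes admits a primitive recursive algorithm.

## 7. Conclusions

We have determined which combinations of cloning, merging and controlled forward propagation have a decidable coverability problem on arbitrary hierarchies of multi-sets, with canonical backward propagation. We have also determined the shapes on which all three can be permitted together. The two decidable fragments rest on opposite principles: without cloning it never hurts to keep types apart, while without merging or control it never hurts to concentrate instances on the same types.

The classification by shape remains incomplete for canonical systems that both clone and merge. Our results do not cover the non-forest shapes in which only minimal nodes lie below two incomparable nodes, the simplest being $\mathsf a\leftarrow\mathsf e\to\mathsf b$. The construction of section 5.3 is unavailable there, because a new edge cannot be created together with a mark. The exact complexity of the classes (a) and (b) is also open.
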